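\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\conv}{conv}

\title{Integer Programs for the Optimal Value of the Graphical Traveling Salesperson Problem Need $n^{(3/2-o(1))n}$ Inequalities in the Original Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A tour in the Graphical Traveling Salesperson Problem (GTSP) is a connected spanning multi-subgraph with even degrees.
  Walter showed that no mixed-integer program whose only integer variables are the edge multiplicities has exactly the tours as its solutions.
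  We determine what it takes to get just the optimal value right.
  Consider integer programs for the complete graph on $n$ nodes that have no variables besides the multiplicities and yield the optimal tour cost for all nonnegative costs.
  The smallest such program has $n^{(3/2-o(1))n}$ inequalities, in contrast to $2^{\Theta(n)}$ for the classical TSP.
  If its coefficients are integers, then any such program has one of absolute value $n^{\Omega(n)}$, and $n^{O(n)}$ suffices.
  Moreover, for every $\eta>0$ there is an $\varepsilon>0$ such that, for large $n$, even integer relaxations in these variables that are accurate within a factor $1+\varepsilon$ need $n^{(3/2-\eta)n}$ inequalities.
\end{abstract}

\section{Introduction}

A \emph{tour} of a graph $G$ is a vector $x \in \Z_{\geq 0}^{E(G)}$ of edge multiplicities that gives every node an even degree and whose support connects all nodes.
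The Graphical Traveling Salesperson Problem asks for a tour of minimum cost $c\T x$, where $c \geq 0$.
Cornu\'ejols, Fonlupt and Naddef~\cite{CFN} studied the convex hull $P(G)$ of all tours.
Adding $2$ to an entry of a tour, or subtracting $2$ from an entry that is at least $3$, yields a tour.
Hence, for connected $G$,
\begin{equation}
  \label{eq_dominant}
  P(G) = \conv\{ x : x \text{ is a tour with all entries at most } 2 \} + \R^{E(G)}_{\geq 0}.
\end{equation}
We work with the complete graph $K_n=(V,E)$ and write $P_n := P(K_n)$.
Other graphs are obtained by fixing variables to zero.

Naddef asked for a simple formulation of the GTSP in which only $x$ is required to be integral (see~\cite{CS}).
If the solutions are to be exactly the tours, there is none: Walter~\cite{Walter} exhibited two tours of $K_{2,3}$ whose midpoint is integral and has nodes of odd degree.
Such a midpoint does not affect optimal values.
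Thus the question remains meaningful if one only asks that
\begin{equation}
  \label{eq_ip}
  \min \{ c\T x : Ax \geq d,\ x \in \Z^E \}
\end{equation}
be the optimal tour cost for every $c \geq 0$.
This is the reading of Carr and Simonetti~\cite{CS}, who showed that membership in the inequality classes of such a program cannot be verifiable in polynomial time unless $\mathsf{NP}=\mathsf{coNP}$.

For $\alpha \geq 1$ we call a system $Ax \geq d$ in the variables $x \in \R^E$ an \emph{$\alpha$-formulation} if
\begin{itemize}
  \item[(F1)] all vertices of $P_n$ satisfy it, and
  \item[(F2)] $\alpha x \in P_n$ holds for all its integral solutions $x$.
\end{itemize}
A \emph{formulation} is a $1$-formulation.
By~\eqref{eq_dominant} and separation, (F2) says that $\alpha$ times the value of~\eqref{eq_ip} is at least the optimal tour cost for all $c \geq 0$.
Every vertex is the unique minimizer over $P_n$ of some $c>0$.
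Therefore the formulations are precisely the systems for which~\eqref{eq_ip} always has the correct value.
They may cut off tours that are not vertices, but they may not use auxiliary variables, not even continuous ones.

The closest earlier work is due to Kaibel and Weltge~\cite{KW}.
They define the \emph{relaxation complexity} of the set of integer points of a polyhedron as the least number of inequalities having exactly these integral solutions, and prove that it is $2^{\Theta(n)}$ for the Hamiltonian cycles of $K_n$.
Adding the degree equations to a formulation shows that it needs $2^{\Omega(n)}$ inequalities as well.
We are not aware of a better lower bound.
In this paper we show that the true number is superexponential, and we find the constant in its exponent.

\begin{theorem}
  \label{thm_upper}
  For $n \geq 4$ there is a formulation that is satisfied by all tours, has at most $(2n)^{3n/2}$ inequalities, and whose coefficients and right-hand sides are integers between $0$ and $(6n)^{3n/4}$.
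\end{theorem}

\begin{theorem}
  \label{thm_lower}
  Every formulation has at least $\exp\bigl(\frac32 n \ln n - n \ln\ln n - O(n)\bigr)$ inequalities.
\end{theorem}

In particular, the relaxation complexity of $P_n \cap \Z^E$ is $n^{(3/2-o(1))n}$.
The two bounds differ by a factor $2^{O(n)}(\ln n)^n$, which we leave open.
The constant $3/2$ is stable under small errors, and the coefficients in Theorem~\ref{thm_upper} have the optimal number of digits up to a constant factor.

\begin{theorem}
  \label{thm_approx}
  For every $\eta>0$ there is an $\varepsilon>0$ such that, for all sufficiently large $n$, every $(1+\varepsilon)$-formulation has at least $n^{(3/2-\eta)n}$ inequalities.
\end{theorem}

\begin{theorem}
  \label{thm_coeff}
  In every formulation $Ax \geq d$ with an integral matrix $A$, some entry of $A$ has absolute value $n^{\Omega(n)}$.
\end{theorem}

According to~\cite{CS}, Naddef conjectured that the path, wheelbarrow and bicycle inequalities of~\cite{CFN} suffice.
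Each of them, like each cut or comb inequality, is determined by an ordering of the nodes and $O(n)$ further bits.
So there are only $n!\,2^{O(n)}$ of them, and by Theorem~\ref{thm_approx} there is an $\varepsilon>0$ for which they do not even give a $(1+\varepsilon)$-formulation for large $n$.
No complexity assumption is needed.

Throughout, $\chi(F)$ is the incidence vector of an edge set $F$, and $x(F) := \sum_{e \in F} x_e$.

\section{Existence of the formulation}

The doubled edges of $K_{2,3}$ split into three spanning trees.
We show that this property always produces a midpoint as in Walter's example, so that subgraphs having it can be contracted.
The argument is a fractional version of the use of two disjoint spanning trees by Jaeger~\cite{Jaeger} and of Catlin's reduction method~\cite{Catlin}.
We need the theorem of Tutte and Nash-Williams~\cite{Tutte,NW}: a multigraph has three edge-disjoint spanning trees if and only if every partition $\cT$ of its nodes is crossed by at least $3(|\cT|-1)$ edges.

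\begin{proof}[Proof of Theorem~\ref{thm_upper}]
  For a partition $\cS$ of $V$ let $\delta(\cS)$ be the set of edges between different parts.
  Consider a pair $(\cS,K)$ with $K \subseteq \delta(\cS)$ and $|K| \leq \frac32(|\cS|-1)$ such that $K$ has at most one edge between any two parts.
  Let $H$ be the graph with node set $\cS$ and edge set $K$.
  We call the pair \emph{bad} if $\one \notin P(H)$, where a one-node graph has the empty tour.

  For each bad pair we fix an inequality $a\T y \geq \beta$ that is valid for $P(H)$ and violated by $\one$.
  If $H$ is disconnected, take $a=0$ and $\beta=1$.
  Otherwise take a facet-defining one.
  By~\eqref{eq_dominant} we have $a \geq 0$, hence $\beta>0$, and the facet is spanned by points of $\{0,1,2\}^K$ and unit directions.
  By Cramer's rule and Hadamard's inequality we can scale $(a,\beta)$ to integers that are at most $(4|K|)^{|K|/2} \leq (6n)^{3n/4}$.
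  The inequality
  \begin{equation}
    \label{eq_lifted}
    \sum_{e \in K} a_e x_e + \beta \sum_{e \in \delta(\cS) \setminus K} x_e \geq \beta
  \end{equation}
  holds for every tour of $K_n$, since a tour either uses an edge of $\delta(\cS) \setminus K$ or contracts to a tour of $H$.
  Our system consists of $x \geq 0$ and of~\eqref{eq_lifted} for all bad pairs.

  A pair is determined by $K$ and a forest whose components are the parts.
  Together these have at most $\frac32(|\cS|-1)+n-|\cS| \leq \frac32 n$ edges.
  Hence the number of inequalities is at most
  \[
    |E| + 2^{3n/2} \sum_{j \leq 3n/2} \binom{|E|}{j} \leq |E| + \Bigl(\frac{2\eu n}{3}\Bigr)^{3n/2} \leq (2n)^{3n/2}.
  \]

  It remains to show that every $b \in \Z^E_{\geq 0} \setminus P_n$ violates one of them.
  Let $\cS$ be a partition minimizing $2b(\delta(\cS)) - 3|\cS|$.
  Comparing it with $\{V\}$ gives $b(\delta(\cS)) \leq \frac32(|\cS|-1)$.
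  Merging two parts shows that the total multiplicity between them is at most $1$.
  Thus $b$ agrees on $\delta(\cS)$ with $\chi(K)$ for a pair $(\cS,K)$ as above, and it suffices to prove that this pair is bad.

  For $S \in \cS$ let $G_S$ be the multigraph on $S$ with $2b_e$ copies of each edge $e \subseteq S$.
  Splitting $S$ does not improve $\cS$, so $G_S$ satisfies the Tutte--Nash-Williams condition and has edge-disjoint spanning trees $F_1,F_2,F_3$.
  Let $y$ be a tour of $H$, viewed as a vector supported on $K$.
  The set $T$ of nodes in $S$ with odd degree in $y$ has even size.
  Since $F_3$ is a spanning tree, there is a set $J \subseteq F_3$ such that $T$ is the set of odd-degree nodes of $F_1 \cup J$.
  The remaining edges of $G_S$ contain $F_2$, and they have the same odd-degree nodes because all degrees of $G_S$ are even.
  Adding to $y$ the sets $F_1 \cup J$ of all parts gives a tour of $K_n$, and adding their complements gives another one.
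  The midpoint of these two tours equals $y$ on $\delta(\cS)$ and $b$ inside the parts.
  Consequently, if $\one$ were a convex combination of tours $y$ of $H$, we would obtain $b \in P_n$.
\end{proof}

\section{Construction of the instances}

It suffices to prove each lower bound on some complete graph with at most $n$ nodes.
Indeed, fix one edge at the last node to $2$ and all other edges at this node to $0$.
This defines a face of $P_n$ that is a copy of $P_{n-1}$, and deleting a leaf from a tour leaves a tour.
So the substitution turns an $\alpha$-formulation for $K_n$ into one for $K_{n-1}$ without new inequalities or new entries of $A$.
Below, $P$ denotes the GTSP polyhedron of the complete graph on the nodes we construct, and $B$ is the convex hull of its vertices.
By (F1), all points of $B$ satisfy every $\alpha$-formulation.

An \emph{$\ell$-thread} of a graph, for $\ell \geq 2$, is a path with $\ell$ edges whose inner nodes have degree two.
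Its ends may coincide if $\ell \geq 3$.
In a tour of that graph, the multiplicities along a thread have the same parity and at most one of them is zero.
So they sum to at least $\ell$.
We call the thread \emph{tight} if they sum to $\ell$.
A tight $3$-thread has multiplicities $(1,1,1)$, and a tight $2$-thread has $(1,1)$, $(2,0)$ or $(0,2)$.
These facts were also used in~\cite[Section~4]{CS}.

A \emph{formula} $\Phi$ is a list of clauses, each declared \emph{hard} or \emph{soft}.
Its Boolean variables are either \emph{free} or \emph{switches}, and switches never occur negated.
Its \emph{size} is the total number of variables, clauses and occurrences of literals.
We build a graph $G_\Phi$ of proportional size as follows (see Figure~\ref{fig_gadget}).
\begin{itemize}
  \item There is a root $g$.
  \item Each variable $\xi$ has a node $t_\xi$, joined to $g$ by one $3$-thread if $\xi$ is free and by two $3$-threads if $\xi$ is a switch.
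  \item Each clause $C$ has a node $z_C$. If $C$ is soft, there is an edge $e_C = z_C g$. For each literal in $C$ there is a new node, called a \emph{port}, joined to $z_C$ by two $3$-threads.
  \item Each literal of a variable $\xi$ has a \emph{chain}: list $t_\xi$, the ports of this literal and $g$, and join consecutive nodes by $2$-threads. A free variable thus has two chains, and a switch has only the positive one.
\end{itemize}
Let $F_\Phi$ be the set of edges on these threads, that is, all edges except the $e_C$.

\begin{figure}[htb]
  \centering
  \begin{tikzpicture}[n/.style={draw, circle, thick, inner sep=0mm, minimum size=6mm}]
    \node[n] (g) at (0,0) {$g$};
    \node[n] (t) at (4,0) {$t_\xi$};
    \node[n] (p) at (2.5,1.5) {$p$};
    \node[n] (z) at (0,1.5) {$z_C$};
    \draw[line width=2pt] (g) -- (t);
    \draw[line width=2pt] (z) to[bend left=15] (p);
    \draw[line width=2pt] (z) to[bend right=15] (p);
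    \draw[thick, dashed] (t) -- (p);
    \draw[thick, dashed] (p) -- (g);
    \draw[thick, dashed] (t) to[bend left=25] (g);
    \draw (z) -- node[left] {$e_C$} (g);
  \end{tikzpicture}
  \caption{The graph $G_\Phi$ for one free variable $\xi$ and the soft clause $C=(\xi)$ with port $p$. Bold lines are $3$-threads and dashed lines are $2$-threads.}
  \label{fig_gadget}
\end{figure}

Let $U$ be a set of further nodes, possibly empty.
An \emph{attachment} is the multiplicity vector of a multigraph that arises by partitioning $U$ into paths and joining each end of each path to the node $t_s$ of some switch $s$.
A one-node path receives two such edges, so all nodes of $U$ have degree two.
An attachment \emph{turns on} $s$ if it gives $t_s$ an odd degree.
It is \emph{plain} if it consists of $3$-threads, one for each of its paths, and turns on no switch.

\begin{lemma}
  \label{lem_complete}
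  Let $w$ be an attachment.
  Let $\tau$ be an assignment that satisfies all hard clauses and whose true switches are exactly those turned on by $w$.
  Then
  \[
    x(\tau,w) := \chi(F_\Phi) + w + 2\chi(\{ e_C : \tau \text{ violates } C \}) \in B.
  \]
\end{lemma}

\begin{proof}
  On the chains of the false literals, replace $(1,1)$ by $(2,0)$ on every $2$-thread to obtain $x^1$, and by $(0,2)$ to obtain $x^2$.
  Then $x(\tau,w)$ is the midpoint of $x^1$ and $x^2$.
  Let $x$ be one of these two vectors.

  Inner nodes of threads, nodes of $U$, ports and clause nodes have even degree in $x$.
  If $\xi$ is free, its $3$-thread and the chain of its true literal each contribute $1$ to the degree of $t_\xi$, and the other chain contributes an even number.
  For a switch $s$, the chain and $w$ contribute numbers of the same parity at $t_s$.
  So all nodes other than $g$ have even degree, and hence so does $g$.
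  The nodes $t_\xi$, and with them $U$, are connected to $g$ by $3$-threads.
  Each $z_C$ is connected to its ports, and it reaches $g$ along the chain of a true literal or via $e_C$.
  Every inner node of a thread is connected to one of its ends.
  Thus $x$ is a tour.

  In the support graph of $x$, each edge of multiplicity $2$ is a bridge, because it is pendant or the edge $e_C$ of a violated clause.
  The other edges have multiplicity $1$ and can be partitioned into threads.
  Hence no tour of the support graph has fewer than $x(E)$ edges.
  So $x$ minimizes over $P$ the cost vector that is $1$ on the support and $x(E)$ elsewhere.
  This vector is positive, so $x$ lies on a bounded face, and therefore in $B$.
\end{proof}

For a plain attachment $w$ we define the $0/1$-vector
\[
  b(w) := \chi(E(G_\Phi)) + w,
\]
and we let $F_w$ be the union of $F_\Phi$ and the support of $w$.

\begin{lemma}
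  \label{lem_sound}
  Let $w$ be plain and let $x$ be a tour whose support is contained in that of $b(w)$.
  Then $\sigma(x) := x(F_w) - |F_w| \geq 0$.
  Moreover, there are an assignment $\tau$ with all switches false and a set of at most $2\sigma(x)$ \emph{spoiled} variables with the following property: every clause $C$ that is violated by $\tau$ and has no spoiled variable is soft and satisfies $x_{e_C} \geq 2$.
\end{lemma}

\begin{proof}
  The set $F_w$ is partitioned into the threads of the construction.
  So $\sigma(x) \geq 0$, and at most $\sigma(x)$ of them are not tight.
  Call $\xi$ spoiled if a non-tight thread ends at $t_\xi$ or at a port of a literal of $\xi$.
  Each thread spoils at most two variables.

  Let $\xi$ be unspoiled.
  By the parity condition at the ports, each chain of $\xi$ is odd throughout or even throughout.
  By the parity condition at $t_\xi$, exactly one chain is odd if $\xi$ is free, and the chain is even if $\xi$ is a switch.
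  Let $\tau$ make a literal of $\xi$ true exactly if its chain is odd, and set all spoiled variables to false.

  If $C$ is violated and has no spoiled variable, every $2$-thread at a port of $C$ has multiplicities $(2,0)$ or $(0,2)$ and does not connect its ends.
  Hence $z_C$ can reach $g$ only via $e_C$, so $C$ is soft and $x_{e_C}>0$.
  The other edges at $z_C$ come in pairs and have multiplicity $1$, so $x_{e_C}$ is even.
\end{proof}

Note that if $\alpha b(w) \in P$, then $\alpha b(w)$ is a convex combination of tours as in Lemma~\ref{lem_sound}, and the average of $\sigma$ over this combination is $(\alpha-1)|F_w|$.
For $\alpha=1$, all these tours have $\sigma=0$ and thus no spoiled variable.

\section{Nonexistence of formulations with fewer inequalities}

We use the hiding set method of Kaibel and Weltge~\cite{KW}.
Suppose that some integer points $b$ all satisfy $\alpha b \notin P$, and that the midpoint of any two of them lies in $B$.
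By (F2) each of them violates an inequality of a given $\alpha$-formulation, and by (F1) no two violate the same one.
So their number bounds the number of inequalities from below.
As in~\cite{KW}, the midpoints are handled by exchanging edges.

Let $r \geq 1$, let $\Delta \geq 2$ be even, and put $M := r\Delta$.
Suppose that $\Phi$ has $2r$ switches, divided into two groups of size $r$.
Let $U$ be the disjoint union of sets $U_1$ and $U_2$ of size $M$.
A \emph{pattern} $(\varphi,\mu)$ consists of a perfect matching $\mu$ between $U_1$ and $U_2$ and a map $\varphi$ that sends $U_i$ to the $i$th group and takes each switch as a value exactly $\Delta$ times.
The edges of $\mu$ and the edges $u\,t_{\varphi(u)}$ for $u \in U$ form a plain attachment.
The number of patterns is
\begin{equation}
  \label{eq_patterns}
  M! \cdot \bigl( M!/(\Delta!)^r \bigr)^2 \geq (M/\eu)^{3M} \Delta^{-2M}.
\end{equation}
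For $D>0$, two patterns $(\varphi,\mu)$ and $(\varphi',\mu')$ are \emph{$D$-far} if $\varphi$ and $\varphi'$ differ on at least $D$ nodes, or if $\varphi=\varphi'$ and $|\mu \setminus \mu'| \geq D$.

\begin{lemma}
  \label{lem_exchange}
  Let $w$ and $w'$ be the attachments of two $D$-far patterns.
  Then $w+w' = \bar w + \bar w'$ for attachments $\bar w$ and $\bar w'$ that each turn on at least $D/(2\Delta)$ switches.
\end{lemma}

\begin{proof}
  First suppose that $\varphi \neq \varphi'$.
  Each node $u$ with $\varphi(u) \neq \varphi'(u)$ defines a pair $\{\varphi(u),\varphi'(u)\}$ of switches.
  Choose a maximal set of such nodes whose pairs are disjoint, and let $S$ be the union of these pairs.
  All pairs meet $S$, and each switch lies in the pairs of at most $2\Delta$ nodes.
  Thus $2\Delta|S| \geq D$.
  For each chosen $u$, exchange the edge $u\,t_{\varphi(u)}$ of $w$ with the edge $u\,t_{\varphi'(u)}$ of $w'$.
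  Both results are attachments that turn on exactly $S$.

  Now suppose that $\varphi=\varphi'$.
  The symmetric difference of $\mu$ and $\mu'$ consists of alternating cycles, each with at least two edges of $\mu$.
  Discard one edge of $\mu$ from each cycle.
  At least $D/2$ edges $uv \in \mu \setminus \mu'$ remain, and each defines a pair $\{\varphi(u),\varphi(v)\}$ of switches from different groups.
  Choose a maximal set of these edges whose pairs are disjoint, and let $S$ be the union of these pairs.
  Each switch lies in the pairs of at most $\Delta$ edges, so $\Delta|S| \geq D/2$.
  For each chosen $uv$, move $uv$ from $w$ to $w'$, and move $u\,t_{\varphi(u)}$ and $v\,t_{\varphi(v)}$ from $w'$ to $w$.
  In the first result, $u$ and $v$ become one-node paths.
  In the second, the edges inside $U$ form paths because of the discarded edges, and exactly the ends of these paths keep their edges to the switch nodes.
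  So both results are attachments, and they turn on exactly $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
  Let $\Phi$ consist of one hard clause, the disjunction of all $2r$ switches.
  It is violated if all switches are false.
  Hence Lemma~\ref{lem_sound} and the note after it give $b(w) \notin P$ for the attachment $w$ of every pattern.
  Distinct patterns are $1$-far.
  By Lemma~\ref{lem_exchange}, the midpoint of $b(w)$ and $b(w')$ is then also the midpoint of $\chi(F_\Phi)+\bar w$ and $\chi(F_\Phi)+\bar w'$, where $\bar w$ and $\bar w'$ each turn on a switch.
  It lies in $B$ by Lemma~\ref{lem_complete}.
  So every formulation has at least as many inequalities as there are patterns.

  The construction has $2+24r+2r\Delta$ nodes.
  With $\Delta := 2\lceil \ln n \rceil$ and $r := \lfloor (n-2)/(2\Delta+24) \rfloor$, this is at most $n$, and $M = n/2 - O(n/\ln n)$.
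  The logarithm of~\eqref{eq_patterns} is therefore at least $\frac32 n\ln n - n \ln\ln n - O(n)$.
\end{proof}

For Theorem~\ref{thm_approx} we need a formula that is far from satisfiable when all switches are false, but becomes satisfiable as soon as a small fraction of them is true.

\begin{proof}[Proof of Theorem~\ref{thm_approx}]
  Fix $\gamma \in (0,1)$ with $(3-2\gamma)(1-\gamma)/2 > 3/2-\eta$.
  For all large $r$ there is an $8$-regular graph $X$ on the $2r$ switches in which every node set $S$ is left by at least $\min\{|S|,2r-|S|\}$ edges~\cite{Bollobas}.
  Let $Z$ be a set of $m := \lceil \gamma r/2 \rceil$ switches.
  For each edge $ss'$ of $X$ introduce free variables $f_{ss'}$ and $f_{s's}$.
  Reading truth values as $0$ and $1$, we impose for each switch $s$ the constraint
  \begin{equation}
    \label{eq_flow}
    s + \sum_{s' :\, ss' \in E(X)} (f_{s's} - f_{ss'}) \geq [s \in Z],
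  \end{equation}
  where the bracket is $1$ if $s \in Z$ and $0$ otherwise.
  For each assignment of its $16$ free variables that violates~\eqref{eq_flow} with $s=0$, we take the hard clause excluding this assignment, and we add the literal $s$ to it if~\eqref{eq_flow} holds with $s=1$.
  The resulting formula $\Phi$ is equivalent to~\eqref{eq_flow}, and each variable occurs in at most $2^{17}$ clauses.
  The graph $G_\Phi$ has at most $\kappa r$ nodes and at most $\kappa r$ edges for an absolute constant $\kappa$.

  Fix an even $\Delta \geq 2$ with $\Delta/(\kappa+2\Delta) > (1-\gamma)/2$ and put $r := \lfloor n/(\kappa+2\Delta) \rfloor$.
  Then we use at most $n$ nodes, and $M \geq (1-\gamma)n/2$ for large $n$.

  Suppose that all switches are false.
  The differences between the two sides of~\eqref{eq_flow} sum to $-m$, and each is at least $-9$.
  So at least $m/9$ clauses are violated.
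  For every tour $x$ in Lemma~\ref{lem_sound} this gives $2^{17} \cdot 2\sigma(x) \geq m/9$, and hence $\sigma(x) \geq 2^{-23}\gamma r$.
  Since $|F_w| \leq (\kappa+3\Delta) r$, the note after that lemma shows that
  \[
    (1+\varepsilon)\, b(w) \notin P \quad \text{for} \quad \varepsilon := \frac{\gamma}{2^{24}(\kappa+3\Delta)}
  \]
  and the attachment $w$ of every pattern.

  Suppose instead that the switches are fixed so that a set $Y$ of $m$ of them, and possibly others, are true.
  Every set $S$ of switches satisfies
  \[
    |Z \cap S| - |Y \cap S| = |Y \setminus S| - |Z \setminus S| \leq \min\{|S|,2r-|S|\}.
  \]
  By the max-flow min-cut theorem, $X$ carries a $0/1$-flow $f$ with net inflow $[s \in Z]-[s \in Y]$ at each $s$, and this flow satisfies~\eqref{eq_flow}.
  For two $\gamma M$-far patterns, the attachments from Lemma~\ref{lem_exchange} turn on at least $\gamma r/2$ switches, hence at least $m$.
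  So the midpoint of $b(w)$ and $b(w')$ lies in $B$ by Lemma~\ref{lem_complete}.

  Finally, at most $4^M M^{\gamma M}$ maps differ from a given $\varphi$ on fewer than $\gamma M$ nodes, and at most $2^M M^{\gamma M}$ matchings miss fewer than $\gamma M$ edges of a given $\mu$.
  Greedily select a set of maps and a set of matchings whose members differ pairwise in at least $\gamma M$ nodes or edges, respectively.
  The product of these sets consists of pairwise $\gamma M$-far patterns.
  By~\eqref{eq_patterns} its size is at least
  \[
    (M/\eu)^{3M} \Delta^{-2M}\, 8^{-M} M^{-2\gamma M} = M^{(3-2\gamma)M}\, 2^{-O(M)},
  \]
  which exceeds $n^{(3/2-\eta)n}$ for large $n$.
\end{proof}

\section{Nonexistence of formulations with small coefficients}

We construct an integer point outside $P$ that is extremely close to $B$.
The vectors $q_i$ below are a simple variant of the constructions of H{\aa}stad~\cite{Hastad} and of Alon and V\~u~\cite{AV} for threshold gates with large weights.
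The additional point is that they can be generated by a formula of linear size.

\begin{proof}[Proof of Theorem~\ref{thm_coeff}]
  Let $N=2^k$ and identify $0,\dots,N-1$ with the subsets of a $k$-element set via binary expansion.
  Define vectors in $\R^N$ by
  \[
    \psi_i(y) := (-1)^{|i \cap y|}, \quad h_i := 2^{-|i|} \sum_{j \subseteq i} \psi_j, \quad q_0 := \psi_0, \quad q_i := h_i - 2\psi_{i-1} \ \ (i \geq 1).
  \]
  Here $h_i(y)$ is $1$ if $i \cap y = \varnothing$ and $0$ otherwise, so all entries of $q_i$ lie in $\{-2,\dots,3\}$.
  The $\psi_i$ form an orthogonal basis, and the $q_i$ are triangular with nonzero diagonal in this basis.
  Hence the point $q^\star$ of minimum Euclidean norm in $\conv\{q_0,\dots,q_{N-1}\}$ has norm $\rho>0$.

  The unit vector $\nu := q^\star/\rho$ satisfies $\nu\T q_i \geq \rho$ for all $i$.
  Put $\nu_i := \nu\T \psi_i$, so that $\nu_0 \geq \rho$.
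  If $0<\nu_0 \leq \dots \leq \nu_{i-1}$, then $\nu\T q_i \geq 0$ yields
  \[
    \nu_i \geq 2^{|i|+1}\nu_{i-1} - \sum_{j \subsetneq i} \nu_j \geq 2^{|i|}\nu_{i-1}.
  \]
  By induction, $\sqrt N \geq \nu_{N-1} \geq 2^{kN/2}\rho = N^{N/2}\rho$.
  Therefore
  \begin{equation}
    \label{eq_tiny}
    \|q^\star\|_1 \leq \sqrt N \rho \leq N^{1-N/2}.
  \end{equation}

  We now define a formula $\Phi$ without switches and take $U=\varnothing$.
  It has $k$ variables encoding an index $i$, six variables $\xi_{y,1},\dots,\xi_{y,6}$ for each $y$, and auxiliary variables.
  Its hard clauses express
  \begin{equation}
    \label{eq_bits}
    \xi_{y,1} + \dots + \xi_{y,6} = q_i(y)+3 \quad \text{for all } y.
  \end{equation}
  This can be done in size $O(N)$.
  The bits of $i-1$ and a flag for $i=0$ are computed by $O(k^2)$ Boolean gates.
  For $y \neq \varnothing$, the values $h_i(y)$ and $\psi_{i-1}(y)$ are computed by one gate each from the values at $y$ minus one element.
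  Every gate gets an auxiliary variable and a constant number of clauses, and then each equation~\eqref{eq_bits} involves only nine variables.
  The soft clauses are the unit clauses $(\xi_{y,j})$ and $(\neg\xi_{y,j})$.
  Let $b := \chi(E(G_\Phi))$.

  Suppose that $b \in P$, so that $b$ is the mean of a random tour.
  By Lemma~\ref{lem_sound} and the note after it, we obtain a random assignment that satisfies all hard clauses.
  As $b_{e_C}=1$, it violates each soft clause $C$ with probability at most $1/2$.
  So every $\xi_{y,j}$ has mean exactly $1/2$, and by~\eqref{eq_bits} the vector $q_i$ has mean zero.
  This contradicts $\rho>0$, and hence $b \notin P$.

  Next draw $i$ at random such that $q_i$ has mean $q^\star$.
  For each $y$ choose uniformly which $q_i(y)+3$ of its six variables are true, and evaluate the gates.
  The resulting assignment $\tau$ satisfies all hard clauses, and $\xi_{y,j}$ has mean $1/2+q^\star(y)/6$.
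  By Lemma~\ref{lem_complete}, the mean $p$ of $x(\tau,0)$ lies in $B$.
  It differs from $b$ only on the edges $e_C$, namely by $|q^\star(y)|/3$ on each of the twelve edges belonging to $y$.
  Thus $\|p-b\|_1 = 4\|q^\star\|_1$.

  By (F2), the point $b$ violates some inequality of the formulation, with coefficient vector $a$, say.
  Since $a$ and the vertices of $P$ are integral, (F1) gives $a\T x \geq a\T b+1$ for every vertex $x$, and hence for $x=p$.
  Together with~\eqref{eq_tiny} this implies
  \[
    \|a\|_\infty \geq 1/\|p-b\|_1 \geq \tfrac14 N^{N/2-1}.
  \]
  The graph $G_\Phi$ has $O(N)$ nodes, so we can choose $N=\Omega(n)$.
\end{proof}

\end{document}
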